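# Landmark Anchors for Non-convex Federated Learning with Anonymous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction finds a point with $\|\nabla F\|^2\le\epsilon$ for an average of $M$ smooth non-convex losses in $O(M+\sqrt M/\epsilon)$ client contacts, provided that the server knows which client is answering. We study what happens when it does not. In each contact, a uniformly random and unnamed client returns its gradients at $B$ points chosen by the server. Known techniques leave the coefficient of $1/\epsilon$ between $\sqrt M$ and $M$.

We prove that the complexity is $\tilde\Theta(M^2+M/\epsilon)$ for every constant $B\ge2$, so anonymity removes the square-root speedup entirely. The lower bound covers all randomized algorithms, and its coefficient remains $M^{1-o(1)}$ for $B=M^{o(1)}$. We then show that polynomially many points restore the speedup. Our algorithm, AnonAM, separates the participants into anchors and miners. Anchors evaluate their gradients at stored landmarks, which lets the server maintain a cache without identities. It uses $\tilde O(M^2+(\sqrt M+M/B)/\epsilon)$ contacts, which is optimal up to logarithms both for constant $B$ and for $B\ge\sqrt M$.

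## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients (McMahan et al., 2017). Since few clients answer in any round, fast methods use earlier replies to stand in for the absent ones. SCAFFOLD (Karimireddy et al., 2020) keeps a control variate for every client. FedAMD (Wu et al., 2023) divides the participants into *anchors*, which do heavy work to refresh part of a gradient cache, and *miners*, which apply cheap recursive corrections guided by that cache. With $A$ of $M$ clients per round, it needs $O(M/(A\epsilon))$ rounds.

However, these methods rely on client identities or persistent client state. Both may be unavailable when replies pass through a shuffler or an anonymous channel (Girgis et al., 2020; Almashaqbeh and Ghodsi, 2023). A server that sees the same reply twice then cannot tell whether it came from one client or two.

Arjevani (2017) showed that this ambiguity can cost $\Omega(M^2)$ contacts. Arjevani et al. (2020) recover an exact gradient from $\tilde O(M^2)$ contacts by rounding empirical frequencies, and they use it to minimize convex sums. For non-convex sums, inserting their estimator into SPIDER (Fang et al., 2018) gives $\tilde O(M^2+M/\epsilon)$, while identities allow $O(M+\sqrt M/\epsilon)$. These results leave open whether anonymity costs a single payment of $M^2$ or slows down the whole training.

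| Result | Anonymous | Points per contact | Contacts |
|---|---|---|---|
| FedAMD (Wu et al., 2023) | no | local steps | $O(M/\epsilon)$ |
| SPIDER, PAGE (Fang et al., 2018; Li et al., 2021) | no | $2$ | $O(M+\sqrt M/\epsilon)$ |
| Rounding (Arjevani et al., 2020) inserted into SPIDER | yes | $2$ | $\tilde O(M^2+M/\epsilon)$ |
| Coin argument (Arjevani, 2017) | yes | any | $\Omega(M^2)$ |
| **Theorem 4.3** | yes | $B\ge2$ | $\tilde O(M^2+(\sqrt M+M/B)/\epsilon)$ |
| **Theorem 4.4** | yes | $O(1)$ | $\tilde\Omega(M^2+M/\epsilon)$ |
| **Theorem 4.4** | yes | $M^{o(1)}$ | $\Omega(M^2+M^{1-o(1)}/\epsilon)$ |

*Table 1: Contacts needed for $\|\nabla F\|^2\le\epsilon$. Smoothness and the initial gap are treated as constants, and $\ln(1/\epsilon)=M^{o(1)}$.*

We show that the answer depends on how much work a client does per contact. Our algorithm adopts the anchor and miner roles of Wu et al. (2023), but an anchor spends its extra work on additional *points* instead of additional samples. Its gradients at these points address the cache in place of its identity.

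**Contributions.**

- **Algorithmically,** we propose AnonAM, which caches the exact sizes of groups of indistinguishable clients and recounts only the clients that depart from their group. With $B\ge\sqrt M$, it matches the best identity-based rate up to logarithms and an additive $M^2$.
- **Theoretically,** we determine the complexity up to logarithms for constant $B\ge2$ and for $B\ge\sqrt M$, and up to a factor $M^{o(1)}$ for $2\le B=M^{o(1)}$. For constant $B$, our lower bound exceeds the identity-based complexity by a factor of about $\sqrt M$ in the leading term.

## 2 Related Work

**Finite Sums without Indices.** Our oracle is the stochastic first-order oracle of Arjevani et al. (2020). Their first-order results concern convex sums. They also show that $\tilde O(M^2)$ contacts suffice for any finite sum if a contact reveals an entire function. We borrow their rounding step, and our $M^2$ lower bound is the argument of Arjevani (2017).

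**Variance Reduction.** The miners use the SARAH recursion (Nguyen et al., 2017), and nesting several correction periods follows Zhou et al. (2018). From FedAMD we take the two client roles and a cache that is inherited across rounds and refreshed only in part. The bound on the number of landmarks is a version of the smaller-half argument for partition refinement (Hopcroft, 1971).

**Lower Bounds.** We build on the chain functions of Carmon et al. (2020) and on the gates of Arjevani et al. (2023), which confine the noise to one link. With identities, $\Omega(\sqrt M/\epsilon)$ is known under average smoothness (Fang et al., 2018; Zhou and Gu, 2019). We also recall that recent work on indexed, individually smooth sums hides a direction in a weak bias shared by many components. We claim no novelty for that device or for the $\sqrt M$ term of Theorem 4.4. The new step is to hide each bit in a *single* anonymous client, and to keep it hidden when earlier links are used to tell clients apart.

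## 3 AnonAM

This section describes the method, whose pseudo-code is Algorithm 1.

**Problem Formulation.** For $M\ge3$ clients, we consider

$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{m\in[M]}F_m(x).$$

In one *contact*, the server sends at most $B$ points. A client $m$, drawn uniformly and independently of the past, returns $\nabla F_m$ at these points. The index $m$ stays hidden. As in Arjevani et al. (2020), replies are exact and can be tested for equality.

A point $x$ is an *$\epsilon$-approximation* if $\|\nabla F(x)\|^2\le\epsilon$. The server knows $M$, the smoothness $L$ and the initial gap $\Delta$. We write $H=L\Delta/\epsilon$ and assume $H\ge2$.

**Algorithm Description.** The server keeps a list $\mathcal L$ of *landmark* points. Clients with identical gradients at all landmarks form a *group*. The cache holds these gradients and the exact size of each group. The parameters are

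$$T=\lceil24H\rceil,\quad K=\lceil\sqrt M\rceil,\quad \tau=\frac{24M\ln M}{B},\quad b=\Big\lceil\frac{8\tau K^3}{M}\Big\rceil,\quad \Lambda=\ln(24MT).$$

**Algorithm 1 (AnonAM).** Start from $x_0$, with $\mathcal L=\emptyset$ and one group of size $M$. For $t=0,\dots,T-1$:

1. If $K\nmid t$, obtain $g_t$ from the miners by (2) and go to Line 7.
2. If $K^2\mid t$, set $\mathcal X=\{x_t\}$ and $\bar g=0$. Otherwise set $\mathcal X=\{x_t,x_{t-K}\}$ and $\bar g=g_{t-K}$.
3. *Survey* the anchors on $\mathcal L\cup\mathcal X$ to obtain the leaders and $\hat\nu$.
4. If $\hat\nu>\tau$ or $K^2\mid t$, *recount* and set $g_t=\bar g+\frac1M\sum_c n_cv_c$.
5. Otherwise obtain $g_t$ from $b$ more anchors by (1).
6. If $\hat\nu>\tau$, append $\mathcal X$ to $\mathcal L$ and cache the types as the new groups.
7. Set $x_{t+1}=x_t-g_t/(2L)$.

Return $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Anchor group (Lines 2–5).** Every anchor receives $\mathcal L\cup\mathcal X$. Clients with the same reply form a *type* $c$, whose size is $n_c$. Each group is a union of types. For a client $m$ of type $c$, let $v_c=\nabla F_m(x_t)$ if $K^2\mid t$, and let $v_c=\nabla F_m(x_t)-\nabla F_m(x_{t-K})$ otherwise.

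A *survey* contacts $\lceil12M\Lambda\rceil$ anchors and sets $\hat n_c$ to $M$ times the observed frequency of $c$. In each group, one type with the largest $\hat n_c$ is the *leader*. Clients of all other types are *deviants*. Their number $\nu$ is estimated by $\hat\nu$, the sum of $\hat n_c$ over the non-leading types.

A *recount* contacts $\lceil54M\hat\nu\Lambda\rceil$ fresh anchors. For each non-leading type, it rounds $M$ times the observed frequency to the nearest integer. The size of each leader then follows by subtraction from the cached group size.

In Line 5, let $v_G$ be the vector of the leader of group $G$. If the $b$ fresh anchors have types $c_i$ and groups $G_i$, then

$$g_t=\bar g+\frac1M\sum_G|G|\,v_G+\frac1b\sum_{i=1}^b(v_{c_i}-v_{G_i}).\tag{1}$$

Only deviants contribute to the last sum.

**Miner group (Line 1).** Each of $K$ fresh clients $m_i$ evaluates two gradients, and

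$$g_t=g_{t-1}+\frac1K\sum_{i=1}^K\big(\nabla F_{m_i}(x_t)-\nabla F_{m_i}(x_{t-1})\big).\tag{2}$$

**Server (Lines 6–7).** The server stores landmarks only when they expose many deviants. It stops and returns $x_0$ if a step is undefined, would send more than $B$ points, or would exceed the budget of Theorem 4.3. This can happen only after an inaccurate survey or recount.

**Previous Algorithms as Special Cases.** For $B=2$, no landmark is stored, and the method is a nested SARAH recursion restarted from a rounded gradient. If the landmarks separate all clients, the groups act as identities and the anchor computations are exact.

**Discussion on Local Computation.** An anchor evaluates and transmits up to $B$ gradients. The saving from a large $B$ is therefore in contacts and rounds, and we claim none in gradient evaluations or bits.

## 4 Theoretical Analysis

We use two assumptions and place no bound on client heterogeneity.

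**Assumption 4.1 (L-smooth).** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Gap).** $F(x_0)-\inf F\le\Delta$.

### 4.1 Upper Bound

The following result is proved in Appendix B.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, for every $B\ge2$, AnonAM returns an $\epsilon$-approximation with probability at least $2/3$. Its number of contacts is*

$$O\Big(\Big(M^2+\Big(\sqrt M+\frac MB\Big)H\Big)\ln M\,\ln(MH)\Big).$$

**Effectiveness of Landmarks.** A recount costs about $M$ contacts per deviant. An expensive recount creates landmarks, and these move every deviant into a group that is smaller by a constant factor. This happens $O(\ln M)$ times to each client, so all expensive recounts together cost $\tilde O(M^2)$.

### 4.2 Lower Bound

The next result is proved in Appendix C. It holds even if clients also return function values.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $B\ge1$ and $k=\lceil2^{12}\ln(MBH)\rceil$, and suppose that $\sqrt M\ge Ck$. With $h$ ranging over integers, define*

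$$\Phi=\frac1k\max\left\{\sqrt M,\ \ \frac{M}{(3k)^B},\ \ \max_{h\ge2}\frac{M^{1-1/h}}{(3kB)^{h-1}}\right\}.$$

*Any randomized algorithm that finds an $\epsilon$-approximation with probability at least $2/3$ on all instances satisfying Assumptions 4.1 and 4.2 needs at least $c(M^2+\Phi H)$ contacts in the worst case.*

**Corollary 4.5.** *Let $M\to\infty$ with $\ln H=M^{o(1)}$ and $2\le B\le M$. Up to powers of $\ln(MH)$, the optimal number of contacts is*

- $M^2+MH$ *if $B$ is constant;*
- $M^2+M^{1-o(1)}H$ *if $B=M^{o(1)}$;*
- $M^2+\sqrt M\,H$ *if $B\ge\sqrt M$.*

*Proof.* The upper bounds follow from Theorem 4.3. For the lower bounds, use the second, third and first entries of $\Phi$, respectively. In the middle case, take $h=1+\lceil\sqrt{\ln M/\ln(3kB)}\rceil$. Then $h\to\infty$ and $(3kB)^{h-1}=M^{o(1)}$. ∎

**Discussion on the selection of $B$.** The choice $h=3$ gives $\Phi\ge M^{2/3}/(9k^3B^2)$. Attaining $\tilde O(M^2+\sqrt M H)$ for all $H$ thus requires $B=\tilde\Omega(M^{1/12})$. Polynomially many points per contact are both necessary and sufficient for the square-root speedup.

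**Comparison with FedAMD.** Suppose that each round consists of $A$ independent contacts. An iteration of AnonAM uses at most two sequential batches. Hence, in the setting of Corollary 4.5 with constant $B$ and $A\le M\le H$, the optimal number of rounds is $\tilde\Theta(MH/A)$. This is the rate that Wu et al. (2023) prove with identities. It can be improved when identities are available, but it is optimal without them.

**Remark.** The lower bound is a worst-case statement. Its instances make many clients reply identically and have gradient dissimilarity as large as order $M\sqrt\epsilon$. A much smaller bound on the dissimilarity allows the $M$-independent online rate of SPIDER.

## 5 Conclusions

With a constant number $B\ge2$ of points per contact, anonymous non-convex FL costs $\tilde\Theta(M^2+M/\epsilon)$ contacts. Anchors that evaluate $\sqrt M$ landmarks reduce this to the optimal $\tilde\Theta(M^2+\sqrt M/\epsilon)$. Our bounds do not determine the exponent for $B=M^\beta$ with $0<\beta<1/2$, and for $B=1$ we prove only the lower bound.

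## References

- G. Almashaqbeh and Z. Ghodsi. AnoFel: Supporting anonymity for privacy-preserving federated learning. arXiv:2306.06825, 2023.
- Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. NeurIPS, 2017.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Arjevani, A. Daniely, S. Jegelka and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- A. Girgis, D. Data, S. Diggavi, P. Kairouz and A. T. Suresh. Shuffled model of federated learning: Privacy, communication and accuracy trade-offs. arXiv:2008.07180, 2020.
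- J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. *Theory of Machines and Computations*, 1971.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- F. Wu, S. Guo, Z. Qu, S. He, Z. Liu and J. Gao. Anchor sampling for federated learning with partial client participation. ICML, 2023. arXiv:2206.05891.
- D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
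- D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## Appendix A: Useful Lemmas

Throughout, $\alpha=2^{-12}$ and TV denotes total variation distance. We use two standard tail bounds.

- **Chernoff.** If $X$ is binomial with mean $\mu$ and $0<\delta\le1$, then $\Pr(|X-\mu|>\delta\mu)\le2e^{-\delta^2\mu/3}$.
- **Hoeffding.** If $\theta$ is uniform on $\{\pm1\}^k$ and $\|v\|\le1$, then $\Pr(\langle\theta,v\rangle\ge\sqrt k/8)\le e^{-k/128}$.

**Lemma A.1** (Li et al., 2021). *If $F$ is $L$-smooth and $x^+=x-g/(2L)$, then*

$$F(x^+)\le F(x)-\frac{\|\nabla F(x)\|^2}{4L}-\frac L2\|x^+-x\|^2+\frac{\|g-\nabla F(x)\|^2}{4L}.$$

*Proof.* Substitute $2\langle\nabla F(x),g\rangle=\|\nabla F(x)\|^2+\|g\|^2-\|g-\nabla F(x)\|^2$ into the smoothness inequality. ∎

**Lemma A.2.** *Let $\theta$ be uniform on $\{\pm1\}^k$ with $k\ge2^{12}$, and let $Y$ be a random variable. Suppose that flipping any one coordinate of $\theta$ changes the conditional law of $Y$ by at most $\alpha$ in TV. If $Y$ determines a list of at most $e^{k/256}$ vectors of norm at most one, then with probability at least $7/8$ every listed vector $v$ has $\langle\theta,v\rangle<\sqrt k/8$.*

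*Proof.* Two laws within distance $\alpha$ share a common part of mass $1-\alpha$. A sample therefore carries at most $\alpha\ln2$ nats about a fair bit that selects between them. As the coordinates are independent,

$$I(\theta;Y)\le\sum_{l=1}^k I(\theta_l;Y\mid\theta_{-l})\le\alpha k\ln2.$$

Let $\pi$ be the probability that some listed vector violates the bound. If $\theta$ and $Y$ were independent, Hoeffding's bound would make this probability at most $e^{-k/256}$. Data processing gives $I(\theta;Y)\ge\pi k/256-\ln2$. Hence $\pi\le256(\alpha+1/k)\le1/8$. ∎

**Lemma A.3.** *A deterministic player adaptively chooses maps $\phi_1,\dots,\phi_N$ on $[M]$ and observes $\phi_q(m_q)$ for independent clients $m_q$. Let $\mathsf P$ and $\mathsf P^{-m}$ be the laws of the observations when the clients are uniform on $[M]$ and on $[M]\setminus\{m\}$. If every map takes at most $V$ values on a set $S$, then for $0<\lambda\le1$,*

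$$\frac1{|S|}\sum_{m\in S}\mathrm{TV}(\mathsf P,\mathsf P^{-m})\le\sqrt\lambda+\frac{4NV}{\lambda M|S|}.$$

*Proof.* All expectations are under $\mathsf P$. Fix $m$, and let $n_q(m)\ge1$ be the number of clients on which $\phi_q$ equals $\phi_q(m)$. The likelihood ratio $d\mathsf P^{-m}/d\mathsf P$ is $W=\prod_qW_q$, where

$$W_q=\frac M{M-1}\left(1-\frac{\mathbf 1[\phi_q(m_q)=\phi_q(m)]}{n_q(m)}\right).$$

Given the past, $W_q$ has mean one and variance at most $\omega_q=4/(Mn_q(m))$. The past determines $\omega_q$.

Let $W'$ be the product of those $W_q$ for which $\omega_1+\dots+\omega_q\le\lambda$. Then $\mathbb EW'=1$. The partial products of $W_q^2e^{-\omega_q}$ over these steps form a supermartingale, so $\mathbb EW'^2\le e^\lambda$. Consequently,

$$\mathrm{TV}(\mathsf P,\mathsf P^{-m})=\mathbb E(1-W)_+\le\tfrac12\sqrt{e^\lambda-1}+\Pr\Big(\sum_q\omega_q>\lambda\Big)\le\sqrt\lambda+\frac4{\lambda M}\,\mathbb E\sum_q\frac1{n_q(m)}.$$

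The law $\mathsf P$ does not depend on $m$, and $\sum_{m\in S}1/n_q(m)\le V$. Averaging over $m\in S$ proves the claim. ∎

## Appendix B: Proofs for the Upper Bound

### B.1 Preliminary

A survey is *good* if $|\hat n_c-n_c|\le n_c/2$ for every type. In that case all types are observed and $\nu/2\le\hat\nu\le3\nu/2$.

A recount is *good* if, before rounding, it estimates each non-leading $n_c$ within $1/3$. After a good survey, these sizes are at most $2\hat\nu$.

Apply Chernoff's bound with $\delta=1/2$ for a survey and $\delta=1/(3n_c)$ for a recount. Given that all earlier batches were good, either kind fails with probability at most $2Me^{-\Lambda}$.

We analyze the *ideal run*, in which a bad survey or recount is redrawn at no cost until it is good. By induction, its cached sizes are exact. If the real run uses the same first draws, the two runs differ with probability at most $2T\cdot2Me^{-\Lambda}=1/6$.

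**Lemma B.1.** *In the ideal run, the values $\hat\nu$ at iterations that append landmarks sum to at most $6M\ln M$. No contact uses more than $B$ points.*

*Proof.* Let $G(m)$ be the group of client $m$, and put $\Psi=\sum_m\ln|G(m)|\in[0,M\ln M]$. After a good survey, a non-leading type is at most three times as large as its leader. It therefore occupies at most $3/4$ of its group.

Appending landmarks turns types into groups, and so reduces $\Psi$ by at least $\nu\ln(4/3)\ge\hat\nu/6$. This proves the first claim.

If landmarks are appended $n\ge1$ times, then $n\tau<6M\ln M$, which means $4n<B$. A contact uses at most $2n+2\le4n$ points. If $n=0$, it uses at most two. ∎

**Lemma B.2.** *In the ideal run,*

$$\sum_{t<T}\mathbb E\|g_t-\nabla F(x_t)\|^2\le2L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2.$$

*Proof.* The estimate is exact when $K^2\mid t$. At any other iteration, let $\xi_t$ be the error in the estimated gradient difference. It has mean zero given the past and, for anchors, the current survey. For miners,

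$$\mathbb E\|\xi_t\|^2\le\frac{L^2}K\,\mathbb E\|x_t-x_{t-1}\|^2.$$

For anchors, $\xi_t=0$ in Line 4. In Line 5, a summand $v_{c_i}-v_{G_i}$ is nonzero with probability at most $\nu/M\le2\tau/M$, and its norm is at most $2L\|x_t-x_{t-K}\|$. Thus

$$\mathbb E\|\xi_t\|^2\le\frac{8\tau L^2}{Mb}\,\mathbb E\|x_t-x_{t-K}\|^2\le\frac{L^2}{K^2}\sum_{i=t-K}^{t-1}\mathbb E\|x_{i+1}-x_i\|^2.$$

Each $g_t-\nabla F(x_t)$ is a sum of these orthogonal errors over a deterministic index set. A miner error appears in at most $K$ of the sums, and an anchor error in at most $K^2$. Each kind therefore contributes at most $L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2$. ∎

### B.2 Proof of Theorem 4.3

Sum Lemma A.1 over the ideal run. By Lemma B.2, the movement terms absorb the error terms, so

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{4L\Delta}T\le\frac\epsilon6.$$

By Markov's inequality, the ideal run fails with probability at most $1/6$. The real run then fails with probability at most $1/3$.

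The contacts of the ideal run are bounded deterministically:

- Miners use at most $KT$.
- Surveys and Line 5 use $O\big((T/K+1)(M\Lambda+\tau\sqrt M)\big)$.
- Recounts with $\hat\nu\le\tau$ use $O\big((T/K^2+1)M\tau\Lambda\big)$.
- Recounts with $\hat\nu>\tau$ use $O(M^2\Lambda\ln M)$, by Lemma B.1.

Substituting the parameters gives the stated budget, which the real run enforces. ∎

## Appendix C: Proofs for the Lower Bound

### C.1 Preliminary

Let $1\le J\le H$, and write $x=(x^{(1)},\dots,x^{(J)})$ with blocks in $\mathbb R^k$. Block $j$ has a sign vector $\theta_j\in\{\pm1\}^k$ and a direction $u_j=\theta_j/\sqrt k$. Client $m$ has a *label* $z_{m,j}\in\{0,\pm e_1,\dots,\pm e_k\}$. The labels satisfy

$$\sum_m z_{m,j}=a\,\theta_j$$

for an integer *margin* $a\in[M]$. The vectors $w_{m,j}=Mz_{m,j}/(a\sqrt k)$ then have mean $u_j$.

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\rho(y)=y/\sqrt{1+\|y\|^2}$ and $p_0=1$. For $j\ge1$, define the progress $p_j$ and the gate $\gamma_j$ by

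$$p_j=\langle u_j,\rho(x^{(j)})\rangle,\qquad R_j=\sum_{i\ge j}(8p_i-1)_+^2,\qquad \gamma_j=\psi(p_{j-1})(1-R_j)_+^2.$$

The unscaled instance is

$$f(x)=\frac{\|x\|^2}8-\sum_{j=1}^J\psi(p_{j-1})(1+p_j),\qquad f_m(x)=f(x)-\sum_{j=1}^J\gamma_j\,\langle w_{m,j}-u_j,\rho(x^{(j)})\rangle.\tag{3}$$

The mean of the $f_m$ is $f$, and $f(0)-\inf f\le2J$.

At most one gate is nonzero at any point. Indeed, $\gamma_j\ne0$ requires $p_{j-1}>1/4$, which forces $R_i>1$ for every $i<j$. Each gate is nonnegative and $C^1$, so its gradient vanishes wherever it does.

**Lemma C.1.** *Every $f_m$ is $(\ell M/a)$-smooth for an absolute constant $\ell\ge1$.*

*Proof.* For a unit vector $v$, the function $\langle v,\rho(\cdot)\rangle$ has value, gradient and Hessian bounded in norm by $1$, $1$ and $6$. The $p_j$ depend on disjoint blocks. Hence, if a function of $p\in[-1,1]^J$ has $O(1)$ partial derivatives and an $O(1)$-Lipschitz gradient, then it is $O(1)$-smooth in $x$. This applies to the sum in $f$, whose Hessian in $p$ is tridiagonal with bounded entries.

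On the convex set $\{p:R_j\le1\}$, the gradient $\nabla_pR_j$ has norm at most $16$ and is $128$-Lipschitz. The gradient of $(1-R_j)_+^2$ is continuous and vanishes outside this set. It is therefore $O(1)$-bounded and $O(1)$-Lipschitz everywhere.

It follows that each gate is bounded, $O(1)$-Lipschitz and $O(1)$-smooth in $x$. Since $\|w_{m,j}-u_j\|\le2M/a$, every gated summand in (3) is $O(M/a)$-smooth. For any pair of points, at most two gated summands have a nonzero gradient at either point. ∎

**Lemma C.2.** *If $\|\nabla f(x)\|<1/16$, then $p_j\ge1/2$ for all $j$.*

*Proof.* Suppose that $j$ is the first index with $p:=p_j<1/2$. Write $y=x^{(j)}$, $r=\sqrt{1+\|y\|^2}$ and $u=u_j$. Since $\psi(p_{j-1})=1$ and $\psi'\ge0$, the gradient in block $j$ is

$$\nabla_jf=\frac y4-\frac qr\big(u-p\rho(y)\big)$$

for some $q\ge1$. Using $y=r\rho(y)$ and $\|\rho(y)\|^2=1-r^{-2}$, we obtain

$$\langle\nabla_jf,\rho(y)-u\rangle=\frac{r(1-p)}4-\frac1{4r}+\frac qr\Big(1-p^2-\frac p{r^2}\Big).$$

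If $|p|\le1/2$, the last bracket is at least $1/4$, and the expression is at least $r(1-p)/4\ge1/8$. If $p<-1/2$, the bracket is nonnegative, and the expression is at least $3r/8-1/(4r)\ge1/8$. As $\|\rho(y)-u\|\le2$, we get $\|\nabla_jf\|\ge1/16$. ∎

Define $f_m^{[j]}$ from (3) by keeping only the summands of index at most $j$, and by deleting from every $R_i$ the terms of index at least $j$.

**Lemma C.3.** *If $p_i(x)<1/8$ for all $i\ge j$, then $f_m=f_m^{[j]}$ near $x$. At any $x$, the value and gradient of $f_m^{[j]}$ are determined by $x$, $\theta_1,\dots,\theta_{j-1}$ and a single label $z_{m,i}$. The index $i\le j$ depends only on $x$ and $\theta_1,\dots,\theta_{j-1}$.*

*Proof.* Under the first hypothesis, all deleted terms vanish near $x$. In $f_m^{[j]}$, the two summands of index $j$ combine to

$$-\psi(p_{j-1})\big(1+\langle w_{m,j},\rho(x^{(j)})\rangle\big),$$

so $u_j$ cancels. The truncated gates depend only on $p_1,\dots,p_{j-1}$. At most one of them is nonzero, by the same argument as before. ∎

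### C.2 From One Block to the Chain

We draw the blocks independently, with each $\theta_j$ uniform. In the *label game* for block $j$, the labels of all earlier blocks are fixed. At each of $N$ steps, a deterministic player chooses $D\subseteq[j-1]$ with $|D|\le B$. It then sees $(z_{m,i})_{i\in D\cup\{j\}}$ for a fresh uniform client $m$.

A label distribution is *$N$-hiding* if, in every such game, flipping one coordinate of $\theta_j$ changes the conditional law of the observations by at most $\alpha$ in TV.

**Lemma C.4.** *Suppose that the labels are $N$-hiding with $1\le N\le M^2$. Then an algorithm with at most $JN/2$ contacts outputs a point with $\|\nabla f\|<1/16$ with probability at most $1/2$.*

*Proof.* Fix the internal randomness of the algorithm, and treat its output as a last, unanswered query. We simulate the algorithm in stages, beginning with $j=1$. When a query arrives, increase $j$ for as long as the query contains a point with $p_j\ge1/8$. Stop if $j$ exceeds $J$. Otherwise, answer with $f_m^{[j]}$ for a fresh client $m$.

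The history up to the start of stage $j$, including the pending query, depends only on earlier blocks and on the clients drawn so far. It is therefore independent of blocks $j,\dots,J$.

*The simulation is accurate.* By Lemma C.3, an answer in stage $j$ is correct unless a queried point has $p_i\ge1/8$ for some $i>j$. For a fixed $i$, the queries answered before stage $i$ are independent of $\theta_i$. By Hoeffding's bound and the choice of $k$, some answer is incorrect with probability at most $J^2NBe^{-k/128}\le1/4$.

*Few stages are short.* Call a stage *short* if it ends after fewer than $N$ answers. Condition on the earlier blocks and on the history at the start of stage $j$. Continue answering with $f_m^{[j]}$ for $N$ queries, whether or not the stage ends, and pad with empty queries if the algorithm halts.

By Lemma C.3, a player of the label game can reproduce this continuation. Its observations determine at most $NB\le e^{k/256}$ query points. If the stage is short, one of these points has $p_j\ge1/8$. Lemma A.2, applied to the vectors $\rho(x^{(j)})$, bounds this probability by $1/8$. Markov's inequality then shows that at least $J/2$ stages are short with probability at most $1/4$.

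*Conclusion.* Suppose that all simulated answers are correct and that the algorithm succeeds. By Lemma C.2, all $J$ stages end no later than its output. There are at most $JN/2$ answers, so at least $J/2$ stages are short. The success probability is therefore at most $1/4+1/4$. ∎

### C.3 Label Distributions

Fix sets $Z_1,\dots,Z_J\subseteq[M]$ of size $k(2s+1)$. The *pivot distribution* splits each $Z_j$ uniformly at random into $2k$ classes of size $s$ and $k$ single clients called pivots. The classes receive the labels $\pm e_1,\dots,\pm e_k$, the $l$-th pivot receives $\theta_{j,l}e_l$, and clients outside $Z_j$ receive $0$. The margin is $a=1$.

**Lemma C.5.** *Suppose that, for every $j$ and every $D\subseteq[j-1]$ with $|D|\le B$, the vector $(z_{m,i})_{i\in D}$ always takes at most $V$ values on $Z_j$. Then the pivot distribution is $N$-hiding for*

$$N=\left\lfloor\frac{\alpha^3M(s+1)}{256V}\right\rfloor.$$

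*Proof.* Fix a label game, a coordinate $l$ and the other coordinates of $\theta_j$. Let $\mathsf P_\pm$ be the laws of the observations for $\theta_{j,l}=\pm1$. Let $\mathsf P_\circ$ be the law when clients are drawn from $[M]$ with the $l$-th pivot removed. This last law does not depend on $\theta_{j,l}$.

For either sign, condition on all labels. The pivot is then uniform among the $s+1$ clients with label $\theta_{j,l}e_l$, and every query takes at most $V$ values on that set. Lemma A.3 with $\lambda=\alpha^2/16$ and convexity of TV give $\mathrm{TV}(\mathsf P_\pm,\mathsf P_\circ)\le\alpha/4+\alpha/4$. The triangle inequality finishes the proof. ∎

**Lemma C.6.** *Under the hypotheses of Theorem 4.4, there are a margin $a$ and an integer $1\le N\le M^2$ with $Na=\Omega(M\Phi)$ such that an $N$-hiding distribution exists for every $J\le H$.*

*Proof.* We distinguish which entry attains the maximum in $\Phi$. For large $C$, all floors defining $N$ and $a$ are positive and lose only constant factors. We also use a simple fact. If $n\ge k$ and $s$ is the largest integer with $k(2s+1)\le n$, then $s+1\ge n/(3k)$.

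*Case 1: $\Phi=M/(k(3k)^B)$.* Apply the fact with $n=M$, and take any sets $Z_j$ of size $k(2s+1)$. There are $2k+1$ possible labels, so $V=(3k)^B$ is valid. Lemma C.5 gives $N=\Omega(M\Phi)$.

*Case 2: $\Phi=\mu/(k(3kB)^{h-1})$ with $\mu=M^{1-1/h}$.* Here $\mu\ge\sqrt M\ge Ck$. Put each client in each set $Z_j'$ independently with probability $M^{-1/h}$. The probability that some set has fewer than $\mu/2$ elements is at most $2Je^{-\mu/12}<1/2$.

The size of an intersection of $h$ distinct sets is binomial with parameters $M$ and $1/M$. It reaches $hk$ with probability at most $1/(hk)!\le2^{1-hk}$, and $J^h2^{1-hk}<1/2$. We can therefore fix sets of size at least $\mu/2$ whose $h$-wise intersections all have fewer than $hk$ elements. Apply the fact with $n=\mu/2$ to choose $Z_j\subseteq Z_j'$, so that $s+1\ge\mu/(6k)$.

Now fix $j$ and $D$. At most $hkB^{h-1}$ clients of $Z_j$ lie in $h-1$ or more of the sets $Z_i$ with $i\in D$. Every other client of $Z_j$ has at most $h-2$ nonzero labels on $D$, which allows at most $(2kB+1)^{h-2}$ vectors. Since $h\le2\cdot3^{h-2}$,

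$$hkB^{h-1}+(2kB+1)^{h-2}\le(3kB)^{h-1}.$$

Lemma C.5 with $V=(3kB)^{h-1}$ gives $N=\Omega(M\Phi)$.

*Case 3: $\Phi=\sqrt M/k$.* Let $s=\lfloor M/(3k)\rfloor$, $a=\lfloor\alpha\sqrt M/2\rfloor$ and $N=\lfloor s/2\rfloor$. For each $l$, take $s+a$ copies of the label $\theta_{j,l}e_l$ and $s$ copies of its negative. Pad with zeros to $M$ labels, and assign them by a uniform permutation.

Condition on the sequence of contacted clients. The observations are then a function of at most $N$ labels drawn without replacement. Flipping $\theta_{j,l}$ changes two counts in this urn by $a$ each. Throughout the draws, both counts stay at least $s/2$, and at least $M/2$ labels remain.

The conditional $\chi^2$-divergence of each draw, and hence its KL divergence, is thus at most $8a^2/(sM)$. The total KL divergence is at most $4a^2/M\le\alpha^2$. Pinsker's inequality shows that the distribution is $N$-hiding. Finally, $Na=\Omega(M^{3/2}/k)=\Omega(M\Phi)$. ∎

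### C.4 Proof of Theorem 4.4

*The term $M^2$.* Choose $a\in\{1,2\}$ with the parity of $M$, and signs $\sigma_m$ that sum to $a$ or to $-a$. On the real line, with $x_0=0$, let

$$F_m(x)=\frac L2x^2-\frac{2M\sqrt\epsilon}{a}\,\sigma_mx.$$

Then $F'(x)=Lx\mp2\sqrt\epsilon$, and the initial gap is $2\epsilon/L\le\Delta$. An $\epsilon$-approximation reveals the sign of the sum. Each contact reveals only a coin flip with probability $\frac12\pm\frac a{2M}$, and these two laws have KL divergence $O(M^{-2})$. By Pinsker's inequality, $\Omega(M^2)$ contacts are needed.

*The term $\Phi H$.* Take $a$ and $N$ from Lemma C.6, and set

$$L'=\frac{\ell M}a,\qquad \beta=\frac{32L'\sqrt\epsilon}L,\qquad J=\Big\lfloor\frac H{2048L'}\Big\rfloor.$$

If $J=0$, then $H=O(M)$. Since $\Phi\le M$, the term $M^2$ already proves the theorem.

Otherwise, let $x_0=0$ and $F_m(x)=(L\beta^2/L')\,f_m(x/\beta)$. These functions are $L$-smooth by Lemma C.1, and the initial gap is at most $2048JL'\epsilon/L\le\Delta$. Moreover, $\nabla F(x)=32\sqrt\epsilon\,\nabla f(x/\beta)$, so every $\epsilon$-approximation has $\|\nabla f(x/\beta)\|\le1/32$.

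By Lemma C.4, an algorithm with at most $JN/2$ contacts succeeds with probability at most $1/2$ on the random instance. The same bound therefore holds on some fixed instance. Since

$$\frac{JN}2=\Omega\Big(\frac{HNa}M\Big)=\Omega(\Phi H),$$

the larger of the two lower bounds is $\Omega(M^2+\Phi H)$. ∎
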